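\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Read}{\textit{read}}
\newcommand{\Write}{\textit{write}}
\newcommand{\TryC}{\textit{tryC}}
\newcommand{\TryA}{\textit{tryA}}
\newcommand{\TC}{\mathit{TC}}

\begin{document}

\title{On the Cost of Permissiveness in Transactional Memory:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A permissive software transactional memory (STM) aborts a transaction only when
correctness leaves no choice. Kuznetsov and Ravi showed that this is expensive:
in every permissive opaque STM with starvation-free operations, a transaction
can be forced to perform a read-after-write or an atomic write-after-read
in each of its $m$ reads. How much of an argument does this take?

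Their proof has two stages, each ending in its own contradiction.
We prove the theorem in full with one: a read is cut once, a commit is placed
in the gap, and the expensive pattern is found directly in the rest of the read.

We also shorten their second linear bound, by which an uncontended transaction
that commits new values in a progressive, opaque, strictly
disjoint-access-parallel STM must at some moment protect its whole write set.
Here protection is tested by readers on separate processes, and a reader that
sees a new value but cannot finish counts as blocked.
One choice of a minimal prefix replaces a case analysis and an induction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A software transactional memory (STM) lets processes group their accesses to
shared data into \emph{transactions}, each of which either commits or aborts.
Its usual correctness criterion, \emph{opacity}~\cite{GK08}, asks that a single
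serial order explain the values seen by all transactions, committed or not.
A progress condition then limits the freedom to abort.
A \emph{progressive} STM~\cite{GK09} may abort a transaction that conflicts with
another one, whereas a \emph{permissive} STM~\cite{GHS08} may do so only when
any other response would be incorrect.

Kuznetsov and Ravi~\cite{KR11} measured the price of these conditions by counting
\emph{read-after-write} (RAW) and \emph{atomic write-after-read} (AWAR)
patterns~\cite{AGK11}, which correspond to memory fences and to instructions
such as compare-and-swap. A progressive STM can make do with one pattern per
transaction. Their main theorem~\cite[Theorem~13]{KR11} says that a permissive
opaque STM with starvation-free operations needs, in some executions, one pattern
\emph{per read}.

The proof in~\cite{KR11} first shows that the read must write to shared memory.
This takes an auxiliary execution and a contradiction with the deferred-update
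order. It then splits the read into three parts around that write, inserts a
competing commit, and reaches a second contradiction.

In this paper, we show that the first stage can be dropped, with nothing put in
its place. We pause the read after its longest write-free prefix, which for all
we know is the entire read, and let the competitor commit. Opacity forbids the
reader to continue as before. So the rest of the read consults a location
that it has not written, and this access is one half of a RAW or an AWAR.
That the read writes at all is now a by-product. The scenario and the idea of
inserting one run into another are inherited from~\cite{KR11} and~\cite{AGK11};
the contribution is to use less. We obtain the full theorem, with two processes
and without deriving anything from the deferred-update order.

The second linear bound of~\cite{KR11} concerns progressive, opaque, strictly
disjoint-access-parallel STMs with starvation-free operations. An uncontended
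transaction that commits new values must, at some moment, \emph{protect} all the
objects it writes: each is either about to change or unavailable to a reader.
The original proof distinguishes two cases and, in the second, builds nested
``protecting fragments'' by induction on the write set. We observe that it is
enough to stop one step before the first new value becomes readable.
We spell out two conventions that the original argument uses tacitly:
the readers run on separate processes, and a new value counts as readable only
if its reader can finish.

Sections~\ref{sec:model}--\ref{sec:raw} fix the definitions.
Section~\ref{sec:perm} proves the main theorem, and Section~\ref{sec:prot},
which is independent of it, treats protected data.
Section~\ref{sec:related} traces the origin of the ideas, and
Section~\ref{sec:conclusion} closes with some questions.
No proof relies on a cited result.

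\section{Model}
\label{sec:model}

We work in the model of~\cite{KR11} and recall the part that we need.

\paragraph{Transactions.}
A transaction $T_k$ accesses \emph{t-objects}, all initially $0$, through the
\emph{tm-operations} $\Read_k(X)$, $\Write_k(X,v)$, $\TryC_k$ and $\TryA_k$.
The first three return, respectively, a value, \textit{ok} and $C_k$ (commit),
unless they return $A_k$ (abort); $\TryA_k$ always returns $A_k$.
The transaction \emph{finishes} when it receives $C_k$ or $A_k$.
As in~\cite{KR11}, a transaction does its reads before its writes.

A \emph{history} lists invocations and responses of tm-operations.
It is \emph{complete} if no operation is pending, and \emph{sequential} if no two
operations overlap (transactions may still do so).
A transaction precedes another in \emph{real time} if it finishes before the
other starts. Two transactions not ordered in this way are \emph{concurrent},
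and a transaction concurrent with no other is \emph{uncontended}.

\paragraph{Opacity.}
A complete sequential history is \emph{opaque} if it has a \emph{serialization},
that is, a total order $<$ on its transactions such that:
\begin{enumerate}
\item[(O1)] a non-aborting read of $X$ by $T$ returns the value written by the
last committed writer of $X$ before $T$, or $0$ if there is none;
\item[(O2)] $T<T'$ whenever $T$ precedes $T'$ in real time;
\item[(O3)] (deferred update) $T<T'$ whenever $T'\neq T$ is a committed writer
of some $X$, and $T$ reads $X$ before $T'$ invokes $\TryC$.
\end{enumerate}
A \emph{linearization} of an arbitrary history drops or answers each pending
invocation and arranges the operations sequentially, keeping the order of those
that did not overlap. In particular, it keeps real-time precedence between
transactions.

\paragraph{Implementations.}
An STM implementation runs on two or more asynchronous processes, each executing
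one transaction at a time. The processes read and write shared \emph{base
objects}, and may group boundedly many accesses into an \emph{atomic section}.
A \emph{step} is an invocation, a response, a whole atomic section, or a single
access outside atomic sections. An \emph{execution} is a sequence of steps from
the initial configuration; prefixes and fragments always consist of whole steps.
The implementation is \emph{opaque} if the history of each finite execution has
an opaque linearization.

A fragment is \emph{solo} if one process takes all its steps. Its \emph{inputs}
are the base objects that it reads without having written them earlier in the
fragment. A solo fragment can be \emph{replayed} from any configuration that
agrees with its starting configuration on the state of its process and on its
inputs, since each of its reads in turn then obtains the same value as before.

\section{Liveness and Progress}
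\label{sec:liveness}

Following~\cite{KR11}, we assume throughout that tm-operations are
\emph{starvation-free}: an operation returns provided that no operation
overlapping it stops forever. We use only the following consequence.
An operation that is invoked when no other is pending, and is run solo, returns.

An implementation is \emph{permissive} if it never answers a read, a write or a
$\TryC$ with an abort when another response would have left the history opaque.
We require this only when the resulting history is complete and sequential.
Every implementation that is permissive in the sense of~\cite{KR11} meets this
requirement.

An implementation is \emph{progressive} if a transaction that does not invoke
$\TryA$ is aborted only when it shares a t-object with a concurrent transaction
and one of the two writes that object.

\section{RAW/AWAR complexity}
\label{sec:raw}

The two patterns of~\cite{AGK11} are pairs of base-object accesses by one process:
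\begin{itemize}
\item a \emph{RAW} is a write to $x$ and a later read of some $y\neq x$, where
the process does not write to $y$ between the two;
\item an \emph{AWAR} is a read and a later write in the same atomic section.
\end{itemize}

\section{RAW/AWAR cost of permissive STMs}
\label{sec:perm}

Let $Y,X_1,\ldots,X_m$ be distinct t-objects. Process $q$ runs $T_1$, and process
$p$ runs $T_2$ and then $T_3$. For operations of $T_i$, let $R_i(X)$ denote a
read of $X$ that returns $0$, let $W_i(X)$ denote a successful write of $1$ to
$X$, and let $\TC_i$ denote a $\TryC_i$ that commits. For $0\le k\le m$, put
\[
H_k \;=\; R_1(Y)\cdot W_2(Y)\cdot \TC_2\cdot R_3(X_1)\cdots R_3(X_k).
\]
The role of $T_2$ is to force $T_1$ before $T_3$ while $T_1$ is still running.
Until $T_3$ reads $X_k$, transaction $T_1$ is entitled to commit a write to
$X_k$, and $T_3$ must not miss that write (Figure~\ref{fig:cut}).

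\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\node at (-0.6,0) {$T_1$};
\node at (-0.6,-1) {$T_2$};
\node at (-0.6,-2) {$T_3$};
\draw[|-|,thick] (0,0) -- node[above] {$R_1(Y)$} (1.2,0);
\draw[dotted] (1.2,0) -- (9.2,0);
\draw[|-|,thick] (9.2,0) -- node[above] {$W_1(X_k)\cdot\TC_1$}
  node[below] {$\rho$} (11.6,0);
\draw[|-|,thick] (1.4,-1) -- node[above] {$W_2(Y)\cdot\TC_2$} (3.7,-1);
\draw[|-|,thick] (3.9,-2) -- node[above] {$R_3(X_1)\cdots R_3(X_{k-1})$} (7.8,-2);
\draw[|-,thick] (8.1,-2) -- node[below] {$\sigma$} (9.1,-2);
\draw[dotted] (9.1,-2) -- node[above] {$R_3(X_k)$} (11.7,-2);
\draw[-|,thick] (11.7,-2) -- node[below] {$\tau$} (12.7,-2);
\end{tikzpicture}
\caption{The sequence $\alpha\cdot\sigma\cdot\rho\cdot\tau$, which opacity rules out.}
\label{fig:cut}
\end{figure}

\begin{theorem}
\label{th:perm}
For every $m\in\mathbb{N}$, every permissive opaque STM implementation with
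starvation-free operations has an execution in which one transaction performs
$m$ tm-reads, each containing a RAW or an AWAR.
\end{theorem}

\begin{proof}
The order $T_1<T_2<T_3$ serializes every complete prefix of $H_m$ and of
$H_{k-1}\cdot W_1(X_k)\cdot\TC_1$: no transaction reads an object written by one
of smaller index, (O2) asks at most that $T_2<T_3$, and (O3) at most that
$T_1<T_2$. Running the operations one at a time therefore produces these
histories. Indeed, each operation returns by starvation-freedom, none aborts by
permissiveness, and each read returns $0$ by opacity, its object being as yet
unwritten.

Take an execution with history $H_m$ and fix $1\le k\le m$. Let $\pi$ be its
fragment performing $R_3(X_k)$, let $\alpha$ be the prefix before $\pi$, and let
$\rho$ be a solo run of $W_1(X_k)\cdot\TC_1$ after $\alpha$. Write
$\pi=\sigma\cdot\tau$, where $\sigma$ is the longest prefix of $\pi$ that writes
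no base object.

As $\sigma$ changes only the state of $p$, we can replay $\rho$ after
$\alpha\cdot\sigma$. But we cannot then replay $\tau$. In
$\alpha\cdot\sigma\cdot\rho\cdot\tau$, transaction $T_1$ misses the committed
write of $T_2$, $T_2$ precedes $T_3$ in real time, and $T_3$ misses the committed
write of $T_1$, so (O1) and (O2) would give $T_1<T_2<T_3<T_1$.

Hence $\tau$ has an input: it contains a read $r$ of a base object $y$ that it
has not written before. In particular, $\tau$ is not empty, so its first step
contains a write $w$. If $r$ precedes $w$, both lie in that step and form an
AWAR. If $r$ follows $w$, then neither $w$ nor any write between them is to $y$,
and they form a RAW.
\end{proof}

The $m$ patterns lie in different tm-reads of one transaction, so they do not
overlap. Permissiveness served only to show that certain runs exist.
The same proof thus applies to a randomized implementation in which the required
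non-abort responses have positive probability from each configuration concerned,
a case argued separately in~\cite[Appendix~B]{KR11}.

The one interleaving left in the proof cannot be avoided. Consider an STM that
keeps its whole history in one unbounded base object. An operation reads the
history, chooses a response that keeps it opaque, and writes back the extended
history. Except for $\TryA$, it chooses to abort only as a last resort. An abort
is always safe: keep the old serialization, and put the transaction last if it is
new. This STM uses no RAW or AWAR, and it is permissive and opaque as long as
operations do not overlap. If the read and the write form an atomic section, the
stored history is an opaque linearization in every execution, at the cost of one
AWAR per operation. So Theorem~\ref{th:perm} is also tight when base objects are
unbounded.

\section{Protected data in progressive STMs}
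\label{sec:prot}

An implementation is \emph{strictly disjoint-access parallel} (SDAP) if, whenever
a transaction writes a base object that a transaction of another process
accesses, the two access a common t-object.\footnote{Definition~5 of~\cite{KR11}
has ``disjoint'' where intersecting data sets are meant;
compare~\cite[Section~3]{KR14}.}
In this section, $M$ is progressive, opaque and SDAP, with starvation-free
operations.

Let $\alpha\cdot\pi$ be an execution of $M$ in which $\pi$ is the whole run of an
uncontended transaction $T_0$ that writes $u_1,\ldots,u_m$ to $X_1,\ldots,X_m$
($m\ge1$) and commits. We assume that each $u_j$ is \emph{new}: it is not $0$ and
is not written to $X_j$ in $\alpha$. Let $\pi$ have $n$ steps, and let $\pi^t$
consist of the first $t$ of them.

The \emph{probe} $T_j$ reads $X_j$ and tries to commit; $T_0,T_1,\ldots,T_m$ run
on different processes. Fix a solo run $\rho_j^t$ of $T_j$ after
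$\alpha\cdot\pi^t$, continued until $T_j$ finishes or else forever. Define the
\emph{valence}
\[
v_j(t)=
\begin{cases}
1 & \text{if in $\rho_j^t$ the probe reads $u_j$ and finishes,}\\
0 & \text{if in $\rho_j^t$ the probe reads a value other than $u_j$,}\\
\bot & \text{otherwise.}
\end{cases}
\]

\begin{definition}
For $0<t<n$, transaction $T_0$ \emph{protects} $X_j$ in $\alpha\cdot\pi^t$ if the
pair $(v_j(t),v_j(t+1))$ equals $(0,1)$ or contains $\bot$.
\end{definition}

New values, separate processes and the words ``and finishes'' are not written in
the statement of~\cite[Theorem~20]{KR11}. The proof of Lemma~19 there relies on
them: it infers from the value $u_j$ that $T_0$ comes first, and it appends a
second, independent probe to the first. If every probe that reads $u_j$ finishes,
our valences are exactly those of~\cite{KR11}. A probe that reads $u_j$ and then
hangs in $\TryC$ has valence $\bot$ here and $1$ in the literal wording
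of~\cite{KR11}; for such implementations, we claim the bound only with our
definition.

\begin{lemma}
\label{lem:valence}
If $v_j(t)=1$ for some $j$, then $v_i(t)\neq0$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that $v_i(t)=0$, so that $i\neq j$. After $\alpha\cdot\pi^t\cdot\rho_j^t$,
let $T_i$ repeat $\rho_i^t$ up to the response of its read. It can be forced to
deviate only by reading a base object written in $\rho_j^t$, and SDAP excludes
such a read. So $T_i$ again obtains a value other than $u_i$.

Serialize an opaque linearization of this execution. Since $T_j$ reads the new
value $u_j$, (O1) shows that $T_0$ is committed and $T_0<T_j$. By (O2),
$T_j<T_i$, and all transactions of $\alpha$ come before $T_0$. Then (O1) requires
$T_i$ to read $u_i$, a contradiction.
\end{proof}

\begin{theorem}
\label{th:protected}
Let $M$ be a progressive, opaque, SDAP implementation with starvation-free
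operations, and let $\alpha\cdot\pi$ be an execution in which $\pi$ is the run of
an uncontended transaction $T_0$ that commits new values to $X_1,\ldots,X_m$.
With probes and valences as above, there is a $t$ such that $T_0$ protects all of
$X_1,\ldots,X_m$ in $\alpha\cdot\pi^t$.
\end{theorem}

\begin{proof}
A probe started after $\alpha\cdot\pi$ is uncontended. It finishes by
starvation-freedom, does not abort by progressiveness, and reads the value of
$T_0$ by opacity. So there is a least index $t+1\le n$ at which some valence
is $1$. Here $t>0$, because no probe can read a new value before $T_0$ invokes
$\TryC$, and that is not the first step of $\pi$.

For every $i$, we have $v_i(t)\in\{0,\bot\}$ by minimality and
$v_i(t+1)\in\{1,\bot\}$ by Lemma~\ref{lem:valence}. Each such pair equals $(0,1)$
or contains $\bot$.
\end{proof}

\section{Related work}
\label{sec:related}

Both bounds are due to Kuznetsov and Ravi~\cite{KR11} and are also presented in
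Ravi's thesis~\cite[Chapter~4]{Ravi15}. The three-transaction scenario of
Section~\ref{sec:perm} is theirs, except that a separate object $Y$ lets us treat
the first read like the others. They attribute the inspiration for it to Crain,
Imbs and Raynal~\cite{CIR11}, who showed that permissiveness and opacity exclude
invisible reads. The stage that we omit is a quantitative form of that result.
Lemma~\ref{lem:valence} and the idea of its proof also come from~\cite{KR11}.

Attiya et al.~\cite{AGK11} introduced RAW/AWAR patterns and the technique of
inserting a competing run before an operation's first write. Casta\~neda,
Chockler, Dongol and Lahav~\cite{CCDL24} recast the technique as a property of
merging memory traces and extended it to weak memory models. A cut whose second
part may be empty appears in~\cite[Claim~5]{KR14}, in a bound for weakly
disjoint-access-parallel STMs with wait-free read-only transactions.
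Our proof of Theorem~\ref{th:perm} applies this cut to permissive STMs, in a
direct form that names the two accesses of the pattern.

Looking for a step at which valence changes goes back to Fischer, Lynch and
Paterson~\cite{FLP85}. Kuznetsov and Ravi use the longest prefix after which no
finished reader returns a new value in later impossibility
proofs~\cite[Theorem~3]{KR14}, \cite[Theorem~2]{KR15}. What we add in
Theorem~\ref{th:protected} is that such an extremal choice, made for all objects
at once, already handles blocked and aborted probes, so that no induction is
needed.

\section{Concluding remarks}
\label{sec:conclusion}

Each of the two bounds comes from stopping a process just before a first event:
its first write to shared memory in one case, and the first moment at which a new
value can be read in the other.

The proof of Theorem~\ref{th:perm} needs $T_2$ to commit, and $T_3$ to read,
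while $T_1$ is idle between operations. It therefore does not address the
question raised in~\cite{KR11} about operations that may wait for a whole
transaction to finish. Also, the matching implementation in
Section~\ref{sec:perm} stores an entire history in one base object.
Can one pattern per operation be achieved when base objects have bounded size?

\end{document}
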